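# The k-median LP reaches 1 + 2/e with a constant surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

There is an absolute constant $c_*$ such that every solution of the standard LP for metric $k$-median can be rounded to at most $k+c_*$ facilities at a factor of at most $1+2/e$. No constant surplus permits a smaller factor. More precisely, for all $k$ and all $k'\ge k+c_*$, the worst ratio between the optimum with $k'$ facilities and the LP value with $k$ lies between $1+2(1-1/k)^{k'}$ and $1+2(1-1/k)^{k'-c_*}$. The rounding is randomized, takes expected polynomial time on rational inputs, and does not see the clients. The constant $c_*$ is very large, and we do not compute it.

## 1 Introduction

An instance of metric $k$-median consists of finite sets $J$ of clients and $F$ of candidate facilities in one metric space. Write $\mathrm{OPT}_k$ for the least value of $\sum_{j\in J}d(j,O)$ over sets $O\subseteq F$ of size at most $k$. The standard relaxation replaces $O$ by a vector $y\in[0,1]^F$ with $1\le y(F)\le k$. A point $j$ then pays for its nearest unit of mass,
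$$V_j=\min\Big\{\sum_i x_i\,d(j,i):\ 0\le x\le y,\ \sum_i x_i=1\Big\},$$
and $\mathrm{LP}_k$ is the least value of $\sum_{j\in J}V_j$. Let $\mathrm{Gap}(k,k')$ be the supremum of $\mathrm{OPT}_{k'}/\mathrm{LP}_k$ over rational instances with $\mathrm{LP}_k>0$.

OpenAI's rounding [8] shows that $\sup_k\mathrm{Gap}(k,k+c)$ tends to $1+2/e$ as $c\to\infty$. It controls the number of facilities through a small bias, which increases the connection cost. Reducing that increase enlarges the surplus. We ask whether this tradeoff is inherent in the relaxation, and show that it is not.

**Theorem 1.1.** *There is an absolute integer $c_*$ with the following property. Given a finite rational metric on $F$, integers $k\ge1$ and $k'\ge k+c_*$, and a rational $y\in[0,1]^F$ with $1\le y(F)\le k$, a randomized algorithm returns in expected polynomial time a set $O\subseteq F$ that always has $|O|\le k'$. Every point $j$ of every metric space containing $F$ satisfies*
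$$\mathbb E\,d(j,O)\le\Big(1+2(1-1/k)^{k'-c_*}\Big)V_j .$$

Coverage instances of the kind used by Guha and Khuller [5] show that only the constant can be improved. Take $m$ facilities, with $k$ dividing $m$, and one client for each subset of size $m/k$. A client is at distance one from its members and three from the other facilities. All remaining distances are two. The vector $y\equiv k/m$ costs one per client. As $m\to\infty$, the fraction of clients missed by any $k'$ facilities tends to $(1-1/k)^{k'}$.

**Corollary 1.2.** *For all $k\ge1$ and $k'\ge k+c_*$,*
$$1+2(1-1/k)^{k'}\ \le\ \mathrm{Gap}(k,k')\ \le\ 1+2(1-1/k)^{k'-c_*}.$$
*In particular, $\sup_k\mathrm{Gap}(k,k+c)=1+2/e$ for every fixed $c\ge c_*$.*

Thus, in this whole range of budgets, coverage instances are extremal up to a bounded number of facilities. Some surplus is necessary, since $\sup_k\mathrm{Gap}(k,k)\ge2$ [7]. We do not determine whether one extra facility suffices.

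### 1.1 Historical context and method

Li and Svensson [7] showed that a constant surplus can be removed at an arbitrarily small loss. They obtained the factor $1+\sqrt3+\varepsilon$ and asked about the integrality gap when such a surplus is allowed. Byrka et al. [2] introduced an iterative rounding with factor $2+\varepsilon$, later refined to $1.9999$ [1]. OpenAI [8] reached $1+2/e+\varepsilon$ by tapering the rounding graph and adding a clock to the potential. We use that graph and potential, and its comparison inequality. In all these works the surplus depends on the accuracy.

Hajiaghayi, Mahdian and Mirrokni [6] removed the $\varepsilon$ for facility location, where there is no cardinality constraint. They also strengthened the comparison inequality at the initial state by a quadratic term. We need a linear strengthening, which we prove by the charging method of [8]. Our final sampling step is a form of their random augmentation.

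Two further ideas appear in [1]. One is to split large updates and control the count by a bias and an exponential supermartingale. The other is that clients with unequal distances have slack, while the remaining clients behave as in a coverage problem. That paper takes the better of two roundings. For an exact bound we handle both kinds of client in one rounding. Our bundles descend from those of Chudak and Shmoys [4] and Charikar and Li [3].

### 1.2 Proof overview

**Separating the openings.** Each facility is assigned a concentration, which measures how widely its tapered neighborhood is spread. Facilities of very small concentration are called *free*. They are rounded without bias, and their count is exact. The others are *linked* and undergo a biased tapered rounding.

**Paying for the bias.** Early in the process, a client gains an amount linear in the dispersion of its distances and in the concentration of its linked facilities. This gain pays for the bias. We cannot first pass to a constant grid, as earlier roundings do, because that step already loses an $\varepsilon$. An extra term in the potential replaces it.

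**The critical clients.** Ignoring the geometry of free facilities causes a small error, and some clients gain too little to absorb it. We therefore set aside a reserve of opening mass and round it with local negative correlations. For these clients, the reserve gains more than the free facilities lose.

**Organization.** Section 2 collects the tools and reduces Theorem 1.1 to one budget. Section 3 classifies the facilities and rounds the reserve. Section 4 proves the strict inequality. Section 5 defines the process, Section 6 bounds its connection cost, and Section 7 completes the proof.

## 2 Preliminaries and the reduction

### 2.1 Reduction to one budget

**Theorem 2.1.** *There is an absolute integer $c_2$ such that, given $F,k,y$ as in Theorem 1.1, one can sample in expected polynomial time a set $O$ with $|O|\le k+c_2$ and*
$$\mathbb E\,d(j,O)\le\Big(1+\frac2e+\frac1{2k}\Big)V_j\quad\text{for every point }j.$$

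*Proof of Theorem 1.1 from Theorem 2.1.* We may assume $k'\le|F|$. Add one random facility, equal to $i$ with probability $y_i/k$, or none with the remaining probability. If the current distance of $j$ is $b$, its new expected distance is at most $V_j+(1-1/k)(b-V_j)$.

Repeat this step $k'-k-c_2$ times. Since
$$\Big(\frac2e+\frac1{2k}\Big)\Big(1-\frac1k\Big)^2\le\frac2e\Big(1-\frac1k\Big)\le2\Big(1-\frac1k\Big)^k,$$
the theorem holds with $c_*=c_2+2$. ∎

### 2.2 Results used from earlier work

For $x,z\in[0,1]$, put
$$A=1+2\int_0^1(1-e^{-tx})\,dt,\qquad P=\int_0^1te^{-tx}\,dt,\qquad B=2P=A',$$
$$m=A-1-xB,\qquad a=A+B(z-x)=1+m+Bz.$$
Here $1/4<P(1)=1-2/e\le P\le1/2$, $|P'|\le1/3$, $m\ge0$ and $1\le a\le2$. By [8, (5.25)],
$$(1+z)a+zB+x(z-x)B'-1=3z+B(z-x)^2.\tag{2.1}$$

Let $i,l$ be independent indices from a finite probability space. Take $D_i\ge0$ with $\mathbb E_iD_i=1$, and $q_{li},s_i\in[0,1]$. With $r_i=\mathbb E_lq_{li}$, define the *row*
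$$G_i(v)=(1-r_i)v+r_i\{mD_i+(2-s_i)Pz(D_i+1)\}-(1-Ps_i)(D_i+1)-\mathbb E_l(1-q_{li})(D_l-aD_i)_+ .$$
Numbers $R_i\ge0$ are *admissible* if $R_i(1-Pq_{li})\le D_i+D_l$ whenever $q_{li}<1$. Put $\Phi_i=G_i((1-Ps_i)R_i)$.

**Theorem 2.2** ([8, Theorem 4.1]). *For $z>0$ and admissible data, $\mathbb E_i\Phi_i\le B(z-x)^2/z$.*

**Proposition 2.3** (from [8, Theorems 3.1 and 5.1]). *There is an absolute $c_1$ such that every rational $y\in[0,1]^F$ with $y(F)\ge1$ can be rounded in expected polynomial time to at most $y(F)+c_1$ facilities. The output contains every $i$ with $y_i=1$, and $\mathbb E\,d(j,O)\le5V_j$ for every point $j$.*

Indeed, with a client at each facility, those theorems give $\mathbb E\,d(i,O)\le2V_i$ for $i\in F$. If $i$ is the facility nearest to $j$, then $d(j,i)\le V_j$ and $V_i\le2V_j$.

We also use dependent rounding [9]. It turns $p\in[0,1]^n$ into indicators $I_h$ with means $p_h$ whose sum is within one of $\sum_hp_h$. The indicators have nonpositive pair covariances. They also satisfy $\mathbb E\prod_h(1-v_hI_h)\le\prod_h(1-v_hp_h)$ for $v\in[0,1]^n$, because the product is concave along each pair update.

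### 2.3 Parameters and bookkeeping

We choose absolute constants $\tau,\theta,\zeta$ in this order, each the reciprocal of a sufficiently large sixteenth power. Put
$$K=\theta^{-3/2},\qquad\gamma=\zeta^2,\qquad\varepsilon=\gamma^2,\qquad\eta=\varepsilon^2/8.$$
The letters $c,C$ denote positive constants that may depend on $\tau$ but on nothing else. Constants inside $O(\cdot)$ in the proof of Lemma 6.1 do not depend on $\tau$.

Finally choose an inverse-polynomial $g$ such that $\theta/g$ and $\tau/g$ are integers and $g(|F|+k)$ is sufficiently small in terms of $\zeta$. Round $y$ up to multiples of $g/\theta$. No $V_j$ increases, and the new mass $M$ is at most $k+1$. We view $y$ as a collection of *copies* of mass $g$. All balls are closed.

## 3 Preparing the openings

### 3.1 Concentration

For a taper $p\in(0,1/2]$ and a radius $N_i>0$, the kernel into $i$ is
$$q_{hi}=\min\{1,(1-d(h,i)/N_i)_+/p\}.\tag{3.1}$$
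At radius zero it is the indicator of $d(h,i)=0$, and at infinite radius it is one. For finite radii,
$$N_i(1-pq_{hi})\le d(h,i)\ \text{ if }q_{hi}<1,\qquad d(h,i)\le N_i(1-pq_{hi})\ \text{ if }q_{hi}>0.\tag{3.2}$$
In particular $(1-q_{hi})N_i\le d(h,i)$.

The *unit radius* of $i$ in a set of copies is the least $N_i$ with $\sum_hg\,q_{hi}=1$. It is infinite if their total mass is below one. It is well defined because no location carries more than a unit of mass.

Fix a rational $p_0\in[P(1)+\tau,P(1)+2\tau]$. Let $N_i^0$ and $q^0$ be the unit radii and kernel of $y$ with this taper. Define
$$\chi_i=\sum_hy_h(q^0_{hi})^2,\qquad U_i=\mathrm{Ball}(i,N_i^0).$$
Cauchy–Schwarz gives $y(U_i)\ge1/\chi_i$.

Call $i$ *thin* if $\chi_i\le1/K$, and *thick* otherwise. Call it *free* if $\chi_i\le\zeta$, and *linked* otherwise. Free facilities are thin. Write $\mathcal T$, $X$ and $L$ for the thin, free and linked facilities, and also for their copies.

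A $\theta$-fraction of the copies of every thin facility forms the *reserve*. The other copies enter the process of Section 5. To the free ones we add dummy free copies, which have no location. Their mass lies in $[1/\zeta,1/\zeta+1]$ and makes the free mass of the process an integer $n$.

### 3.2 Rounding the reserve

**Lemma 3.1.** *One can sample a set $O_{\rm res}$ of at most $\theta y(\mathcal T)+2/\zeta+1$ facilities with the following properties.*

*(a) If $i$ is thin and $U_i$ has thick mass below one, then $d(i,O_{\rm res})\le3N_i^0$.*

*(b) Every $U\subseteq F$ is missed with probability at most $\exp\big(-\theta y(U\cap\mathcal T)-y(U\cap X)/(\zeta n)\big)$.*

*(c) Let $j$ be a point and $\rho>0$. Suppose $T\subseteq\mathrm{Ball}(j,\rho)$ has $1/(2K)\le y(T)\le2$ and $\chi_i\le\zeta^{1/4}$ for all $i\in T$. Let $\beta$ be the least radius with $y(\mathrm{Ball}(j,\beta))\ge K$, and put*
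$$\delta=(3\rho-\beta)_+,\qquad Y=y(\mathcal T\cap\mathrm{Ball}(j,3\rho)),\qquad\Pi=\sum_hy_h(\rho-\delta-d(j,h))_+ .$$
*For $U\supseteq T$, the bound in (b) may be multiplied by $1-Q$, where*
$$\tfrac12\ \ge\ Q\ \ge\ c_\theta\big((1+Y)^{-5}+\zeta^{-1/16}\,\Pi/\rho\big)$$
*and $c_\theta>0$ depends only on $\theta$.*

*Proof.* We split the measure $\theta y|_{\mathcal T}+y|_X/(\zeta n)$ into *bundles* $\nu$, each of mass at most one. Dependent rounding selects bundles with probabilities equal to their masses. Each selected bundle independently opens one facility in proportion to $\nu$. This gives the stated count, and $U$ is missed with probability at most
$$\prod_\nu(1-\nu(U))\le\exp\Big(-\sum_\nu\nu(U)-\frac12\sum_\nu\nu(U)^2\Big).\tag{3.3}$$
So (b) holds for every choice of bundles.

For (a), scan the facilities in question by increasing $N_i^0$ and greedily keep disjoint balls $U_i$. Each has thin mass at least $K-1\ge2/\theta$. Form a bundle of mass one in each kept ball, using at most half of its reserve. Every scanned ball meets a kept ball of no larger radius, which proves (a).

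For (c), generate sets with *size bounds* by the following independent trials. The two balls of a pair $h,i$ are those of radius $d(h,i)$ about $h$ and about $i$.

1. For each thin copy $h$ and each integer $1\le\ell\le\lceil M\rceil$, with probability $g/(20\ell^3)$, generate the set of thin $i$ for which both balls have thin mass at most $\ell$. Its size bound is $\ell$.
2. For each copy $h$, with probability $\zeta^{-1/16}g$, draw $v$ uniformly from $(0,1)$. Generate the set of $i$ with $\chi_i\le\zeta^{1/4}$ and $q^0_{hi}\ge v$ for which both balls have mass at most $K$. Its size bound is $K$.

The condition on the ball about $h$ bounds the mass of each set by its size bound. The condition on the ball about $i$, with Cauchy–Schwarz, bounds the expected number of sets containing $i$ by
$$\sum_{\ell\ge1}\frac1{20\ell^2}+\zeta^{-1/16}\sqrt{K\zeta^{1/4}}\le\frac18 .$$
A set with size bound $\ell$ yields a bundle with mass $\theta y_i/(2\ell)$ at each of its members that lies in no other generated set. These bundles use at most the other half of the reserve. Bundle the remaining mass arbitrarily.

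Let $\pi\le1/8$ be the expected sum of $\ell^{-2}$ over generated sets containing $T$. Given the outcome of one trial, the expected fraction of $T$ lying in no other set is at least $7/8$. Hence $\frac12\sum_\nu\nu(T)^2$, which is at most one, has expectation at least $\theta^2y(T)^2\pi/16$. By (3.3) we may take $Q=\theta^2y(T)^2\pi/32$.

For $h,i\in T$, both balls lie in $\mathrm{Ball}(j,3\rho)$. The first trials with $h\in T$ and $\ell=\lceil Y\rceil$ therefore contribute at least $y(T)/(20\lceil Y\rceil^5)$ to $\pi$.

Now let $d(j,h)<\rho-\delta$ and $i\in T$. Both balls lie within distance $2\rho+d(j,h)<\beta$ of $j$, so their masses are below $K$. Since $y(U_i)\ge K$, we have $N_i^0\ge\beta-\rho\ge2\rho-\delta$. Thus
$$q^0_{hi}\ge1-\frac{\rho+d(j,h)}{2\rho-\delta}\ge\frac{\rho-\delta-d(j,h)}{2\rho}.$$
The second trials contribute at least $\zeta^{-1/16}\Pi/(2\rho K^2)$. ∎

## 4 A strict inequality for the drift

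**Theorem 4.1.** *There is an absolute $c_0>0$ such that all admissible data at $x=z=1$ satisfy*
$$\mathbb E_i\Phi_i\le-c_0\,\mathbb E_i\big[r_i+|D_i-1|+(2-R_i)_+\big].$$

*Proof.* Here $0.2642<P<0.2643$, $m=1-3P$ and $a=2-P$. Each row is affine in $s_i$, so we may assume $s_i\in\{0,1\}$. Fix a row, drop its index, and write $Z=D_l$, $q=q_{li}$ and $\omega=1-Ps$. Then
$$\Phi=\omega\{(1-r)R-D-1\}+rU-\mathbb E_l(1-q)(Z-aD)_+,$$
where $U=(1-P)D+2P$ for $s=0$, and $U=(1-2P)D+P$ for $s=1$.

Call the row *low* if $s=0$ and $D<0.53$, or if $s=1$ and $D<0.42$. Otherwise call it *high*. Put $\kappa=\mathbb E_l(0.39-Z)_+$ and
$$\widetilde\Phi=\Phi+(0.39-D)_+-\kappa\,\mathbf 1_{\rm high}.$$
Then $\mathbb E_i\Phi_i\le\mathbb E_i\widetilde\Phi_i$.

**Low rows.** Let $\psi=(1-q)/(1-Pq)$, so that $\psi\le1-(1-P)q$. Admissibility gives $(1-q)R\le\psi(D+Z)$. The quantity $\omega\psi-(1-q)$ is at most $k_s$, where $k_1=0$ and $k_0=0.077$. The second bound follows from $1.077^2P<4(0.077)$.

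Using $(Z-aD)_+\ge Z-aD$, we obtain
$$\Phi\le k_s-\omega+(1-r)aD+r\{U-\omega(1-P)D\}\le k_s-\omega+\max\{aD,(2-s)P\}.$$
For $s=0$ this is at most $\max\{1.736D-0.923,-0.394\}$. For $s=1$ it is at most $\max\{1.736D-0.735,-0.471\}$. In both cases a low row has $\widetilde\Phi\le-0.002$.

**High rows.** For either value of $s$, a high row satisfies
$$U/\omega\le(1-P)(D+1)-m,\qquad U/\omega\le D+0.389.$$
Moreover,
$$\Phi/\omega\le\mathbb E_l\big[(1-q)R+qU/\omega-D-Z\big].$$
If $R\le D+1$, the right side is at most $-mr$. If $R>D+1$, consider each column. When $q<1$, the bracket is at most $R(1-Pq)-D-Z-mq\le-mq$. When $q=1$, it is at most $(0.39-Z)_+-0.001$. Every high row therefore has
$$\widetilde\Phi\le-0.0007\,r.\tag{4.1}$$

**The remaining terms.** Consider a high row with $D\le2$. Put $v_l=D+Z-(1-q)R\ge0$ and $\bar v=\mathbb E_lv_l$. Then $\widetilde\Phi\le-0.7\bar v+2r$. Averaging this bound, with weight $10^{-4}$, against (4.1) gives $\widetilde\Phi\le-10^{-5}(r+\bar v)$. Also $(D+1-R)_+\le\bar v$, and
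$$\mathbb E_l|Z-1|\le2\bar v+R\,\mathbb E_l|q-r|\le2\bar v+2r(1-r)R\le2\bar v+6r.$$

Consequently, in every row with $D\le2$, low or high, $-\widetilde\Phi$ is at least an absolute multiple of $r+\mathbb E_l|Z-1|+(D+1-R)_+$. These rows have probability at least $1/2$, and the other rows satisfy (4.1). Finally, $(2-R)_+\le(D+1-R)_++|D-1|$ in all rows, and $(2-R)_+\le2|D-1|$ when $D>2$. ∎

## 5 Rounding with a selective bias

### 5.1 The process

The process runs in continuous time and is independent of $O_{\rm res}$. Its clock is $x=(1-\theta)e^{-t}$. Its open set $O_t$ starts with one arbitrary facility. All copies outside the reserve start *alive*. Define the 1-Lipschitz functions
$$\Gamma^*(v)=\min_{i\in\mathcal T}\{d(v,i)+6N_i^0\},\qquad\Gamma_t(v)=\min\{d(v,O_t),\Gamma^*(v)\},$$
where an empty minimum is infinite.

Up to time $\tau$, use the taper $p=p_0$ and put $\lambda=2$. Afterwards use a piecewise constant rational taper $p\in[P(x)-g,P(x)]$ and put $\lambda=1-\gamma$.

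For an alive linked copy $i$, let $\bar N_i$ be its unit radius among the alive nondummy copies. Put
$$N_i=\min\{\bar N_i,\lambda\Gamma_t(i)\},\qquad\sigma_i=1-\sum_hg\,q_{hi},$$
with $q_{hi}$ given by (3.1) for alive nondummy $h$, and zero otherwise. If $\sigma_i>0$, then $\Gamma_t(i)=N_i/\lambda$.

For an alive free copy $i$, put $\sigma_i=0$. Put $q_{hi}=1/n_t$ for alive free $h$, including dummies, and zero otherwise. Here $n_t$ is the alive free mass.

For an alive copy $h$, let
$$m_h=\sum_{i\in L\text{ alive}}g\,q_{hi},\qquad\kappa_h=\max\{1,\lceil\varepsilon m_h/4\rceil\}.$$
The source $h$ has $\kappa_h$ *moves*, each of nominal rate $g$. Each opens the facility of $h$, if there is one. Each also erases every alive linked $i$ with probability $q_{hi}/\kappa_h$, using dependent rounding.

The first move of a free source is *prepaid*. It additionally erases an independent, uniformly random set of $1/g$ alive free copies. A prepaid move has *charge* $u=-m_h/\kappa_h$, and every other move of $h$ has charge $u=1-m_h/\kappa_h$.

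Each alive linked copy $i$ also has a *solitary* move, which erases only $i$. Its nominal rate is $\sigma_i$ and its charge is $-g(1+g)$.

The actual rates are the nominal rates times the following factors.

| Move | Factor |
|---|---|
| *Slow*: the move of a linked source with $m_h\le1$ | $(1-\varepsilon)(1-\varepsilon u)$ |
| Solitary | $1-\varepsilon$ |
| *Fast*: all others | $1$ |

Slow moves have $0\le u\le1$, and fast moves have $-4/\varepsilon\le u\le0$.

The process *fails* when the total charge first exceeds $1/(\eta\gamma)$. All alive linked copies are then *withdrawn*, and the free copies continue alone. The process ends when no copy is alive. Let $t_*$ be the time of failure, or the end if there is no failure.

Without failure, the output is $O=O_\infty\cup O_{\rm res}$. After failure, give these facilities opening one, give the other facilities their withdrawn mass, and apply Proposition 2.3.

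### 5.2 The opening-count bound

The *tilted law* multiplies the rate of every move by $e^{\eta u}$ until $t_*$. We write $\widetilde{\mathbb E}$ for its expectation.

**Lemma 5.1.** *The output has at most $k+c_2$ facilities, for an absolute $c_2$. Every nonnegative $Z$ determined at time $t_*$ satisfies $\mathbb E[Z\mathbf 1_{\rm fail}]\le\gamma\,\widetilde{\mathbb E}Z$. In particular, failure has probability at most $\gamma$.*

*Proof.* There are exactly $n$ prepaid moves. Let $n'$ count the other source moves. Let $M_L$ be the initial linked mass of the process and $M'$ its withdrawn mass. A source move erases linked mass at least $m_h/\kappa_h-g$. Summing the charges gives
$$n'+M'\le M_L+\frac1{\eta\gamma}+1+g(n+n'+M_L).$$
By the choice of $g$, it follows that $n'+M'\le M_L+1/(\eta\gamma)+2$. Since $\theta y(\mathcal T)+(1-\theta)y(X)+M_L=M$, Lemma 3.1 and Proposition 2.3 give the count.

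For the second claim, put
$$\Omega=\sum_{h\in L}g(m_h-1)_++\sum_{h\in X}g\,m_h,\qquad\Omega'=\sum_{\rm slow}g\,u^2,$$
with sums over alive copies. Every linked copy has nominal erasure rate one, so
$$\sum_{\rm slow}g\,u-\sum_ig\,\sigma_i=\Omega.$$
If $\kappa_h\ge2$, then $\kappa_h-1\le\varepsilon(m_h-1)/2$. Hence $\sum_{\rm fast}g\,u$ lies between $-\Omega$ and $-(1-\varepsilon/2)\Omega$.

Use $e^{\eta u}-1\le\eta u+\eta^2u^2$ for source moves and $e^{\eta u}-1\le-\eta g$ for solitary moves. With the actual rates,
$$\sum_{\rm moves}\text{rate}\cdot(e^{\eta u}-1)\le-\frac{\eta\varepsilon}2(\Omega+\Omega')+\eta^2\Big(\Omega'+\frac{4\Omega}\varepsilon\Big)\le0.$$
The log-likelihood ratio of the tilted law is $\eta$ times the total charge, minus the time integral of this sum. On failure the likelihood ratio is thus at least $e^{1/\gamma}\ge1/\gamma$. ∎

Under both laws, each alive copy is erased at a rate between $1/2$ and $1$.

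### 5.3 Backups

**Lemma 5.2.** *At every time, $\mathrm{Ball}(v,\Gamma_t(v))$ contains a facility of $O_t\cup O_{\rm res}$, or a unit of linked mass that is alive or withdrawn.*

*Proof.* It suffices to prove this for $\mathrm{Ball}(i,6N)$, where $i$ is thin and $N=N_i^0>0$. We use induction on $N$. By Lemma 3.1(a), we may assume that $U_i$ has a unit of thick mass. That mass proves the claim until one of its copies $i'$ is first erased.

At that moment $\bar N_{i'}\le2N/(1-p)\le4N$. If a source erases $i'$, it opens a facility within $5N$ of $i$. If the move is solitary, then $\Gamma_t(i')\le4N/\lambda\le5N$. This value is attained either by an open facility or by a thin $i''$ with $d(i',i'')+6N^0_{i''}\le5N$. In the latter case $N^0_{i''}<N$, and the induction hypothesis applies at all times. ∎

**Lemma 5.3.** *Let $U\subseteq F$ have positive mass. Stop when $O_t$ meets $U$, when the process fails, or when $U$ is depleted, meaning that its alive mass is below $y(U)/2$. The expected stopping time is at most $4/y(U)$. The probability of stopping through depletion by erasures is at most $16/y(U)$.*

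*Proof.* Before stopping, facilities of $U$ open at rate at least $y(U)/4$. This proves the first bound. The expected mass erased in $U$ is then at most $4$, whereas depletion requires $y(U)/4$. Apply Markov's inequality. ∎

## 6 The connection cost

### 6.1 The potential and its single-move bounds

Fix a point $j$ and write $d_i=d(j,i)$ and $V_0=V_j$. Let $S_0$ be the copies of its nearest unit, using at most one facility partially. Choose them so that exactly a $\theta$-fraction at each thin facility are reserve copies. Let $\varphi$ be the thin mass of $S_0$, and put
$$W(U)=\sum_{i\in U}g(d_i+V_0),\qquad w_i^0=\sum_{l\in S_0}g\,q^0_{li},\qquad\Delta=\sum_{i\in S_0}g|d_i-V_0|,$$
$$\Xi=\Delta+\sum_{i\in S_0\cap L}g(d_i+V_0)(\chi_i+w_i^0).$$
The quantity $\Xi$ will measure the client's slack. Summing $(1-q^0_{li})N_i^0\le d_i+d_l$ over $S_0$ shows that every thin $i$ satisfies
$$w_i^0\le\sqrt{\chi_i},\qquad N_i^0\le(1+2w_i^0)(d_i+V_0),\qquad\Gamma^*(j)\le13(d_i+V_0).\tag{6.1}$$

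We track a set $S\subseteq S_0$ of alive copies, initially all those outside the reserve. Fix a cap $b_*\in[0,\infty]$ and set
$$z=g|S|,\qquad V=\sum_{i\in S}g\,d_i,\qquad b=\min\{\Gamma_t(j),b_*\},\qquad f=aV+(1-z)b.$$

Erased and withdrawn copies leave $S$. In the first move of a source $h\in S$, we also independently stop tracking copies $i$ with $ad_i\ge d_h$. We do this so that the removal probabilities of each such $i$ sum to one over the moves of $h$. Each copy leaves $S$ through moves at a rate between $1/2$ and $2$.

Put $b_h=\min\{b,d_h\}$, and $b_h=b$ for dummy sources and solitary moves. Suppose a move removes expected mass $z'$ and expected cost $V'$. Removals have nonpositive pair covariances, so the expected change of $f$ is at most
$$(1-z)(b_h-b)+\big\{z'b_h-aV'-Bz'(V-V')\big\}+gV'.\tag{6.2}$$
We keep the first term only for the first move of a source in $S$.

The expression in braces is superadditive in $(z',V')$. The moves of one source may therefore be combined. For $h\in S$ their total, apart from the terms $gV'$, is at most
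$$d_h-\sum_{i\in S}g(1-q_{hi})(d_h-ad_i)_+-f.\tag{6.3}$$
The *nominal drift* is the sum of the bounds (6.2) at nominal rates, plus the time derivative $-x(z-x)B'V$.

### 6.2 Applying the finite inequalities

For $i\in S$, let $w_i=\sum_{l\in S}g\,q_{li}$ and
$$\bar b_i=\frac{\sum_{h\notin S}g\,q_{hi}b_h+\sigma_ib}{1-w_i},\qquad s_i=\frac{\sum_{h\notin S}g\,q_{hi}^2}{1-w_i},\qquad\hat\sigma_i=\frac{\sigma_i}{1-w_i}.$$
If $w_i=1$, take $\bar b_i=\min\{b,d_i\}$ and $s_i=\hat\sigma_i=0$. For linked $i$, (3.2) gives
$$\bar b_i-d_i\le N_i\{1-ps_i+(\lambda^{-1}-1)\hat\sigma_i\}\le2N_i,\qquad(z-w_i)N_i\le zd_i+V.\tag{6.4}$$

Define $\Lambda=(1-z)\sum_{i\in S}g(b-\bar b_i)\ge0$ and
$$\Psi=\sum_{i,l\in S}g^2\Big[|d_i-d_l|+\mathbf 1_{i\in L}(d_i+d_l)\Big(\sum_{h\text{ alive}}g(q^0_{hi})^2+\sum_{h\in S}g\,q^0_{hi}\Big)\Big].$$
Set $\Psi=0$ after time $\tau$ and after failure.

**Lemma 6.1.** *For each free $i\in S_0$, fix $N_i'\ge0$ and $q'_{li}\in[0,1]$, $l\in S_0$, such that $N_i'(1-P(1)q'_{li})\le d_i+d_l$ whenever $q'_{li}<1$. The nominal drift of $f$ is at most*
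$$-\Lambda-c\Psi+\mathcal E+C\gamma W(S\cap L)+CgV,$$
*where*
$$\mathcal E=\sum_{i\in S\cap X}g\Big[(b-d_i-N_i')_++N_i'\sum_{l\in S}g\,q'_{li}+C\,\frac{zd_i+V}{n_t}\Big].$$

*Proof.* The case $z=0$ is trivial. We may assume $V>0$, by adding a constant to all distances from $j$ and letting it tend to zero. Give $S$ the uniform distribution and put $\mu=V/z$, $D_i=d_i/\mu$ and $e_i=(\bar b_i-d_i)/\mu$. Then $r_i=w_i/z$.

The first calculation is that of [8, Section 5.6]. Up to $CgV$, outside sources and solitary moves contribute at most
$$\sum_{i\in S}g(1-w_i)\{\bar b_i-ad_i-BV+Ps_i(zd_i+V)\}.$$
Here we used $2q_{hi}q_{hl}\le q_{hi}^2+q_{hl}^2$. Add (6.3) at rate $g$ for each $h\in S$, and add the time derivative. Split $1-w_i=(1-z)+(z-w_i)$ in the coefficient of $\bar b_i$. By (2.1), the nominal drift is at most
$$-\Lambda+zV\big\{\mathbb E_iG_i(e_i)-B(z-x)^2/z\big\}+CgV.\tag{6.5}$$
We compare each $G_i(e_i)$ with a row $\Phi_i'$ of admissible data.

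**Free rows.** Use $q'$, $R_i=N_i'/\mu$ and $s_i'=0$. Since $q_{li},s_i\le1/n_t$,
$$G_i(e_i)\le\Phi_i'+(e_i-R_i)_++r_i'R_i+O(D_i+1)/n_t.$$
These errors contribute at most $\mathcal E$ to (6.5).

**Linked rows after time $\tau$.** Keep $q$ and $s_i$, and take $R_i=N_i/\mu$. This is admissible because $p\le P$. By (6.4), $G_i(e_i)\le\Phi_i'+3\gamma(D_i+1)$. Theorem 2.2 now proves the lemma for $t>\tau$.

**Up to time $\tau$.** We compare all rows at $x=z=1$. Raising $z$ to one can only increase $G_i$. Since $x\ge1-2\tau$, its value at $(x,1)$ exceeds its value at $(1,1)$ by at most
$$O(\tau)\{r_i(D_i+1)+\mathbb E_l|D_l-D_i|\}+\tfrac23\tau s_i(D_i+1).\tag{6.6}$$
Treat the free rows as above, absorbing their terms in $r_i$ and $s_i$ into $\mathcal E$.

For a linked row, take $R_i=N_i/\mu$ and $q'_{li}=\min\{1,p_0q_{li}/P(1)\}$, which is admissible. Since $\lambda=2$, (6.4) bounds its value at $(1,1)$ by
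$$\Phi_i'+(r_i'-r_i)R_i-\tau(1-r_i)R_i(s_i+\hat\sigma_i).$$
Here $(q'_{li}-q_{li})R_i\le16\tau q_{li}(D_i+D_l)$ and $(1-r_i)R_i\ge2-2r_i-(2-R_i)_+$.

Let $\mathcal D=\mathbb E_i[r_i'+|D_i-1|+(2-R_i)_+]$. Together with (6.6) and Theorem 4.1, these estimates give
$$\mathbb E_iG_i(e_i)\le-(c_0-O(\tau))\mathcal D-\tfrac23\tau\,\mathbb E_i\mathbf 1_{i\in L}(s_i+\hat\sigma_i)+\mathcal E/(zV).$$
Fix $\tau$ so that the coefficient of $\mathcal D$ is at most $-c_0/2$.

It remains to recover $\Psi$. For linked $i$, let $\bar q$ be the kernel at radius $\bar N_i$. Unit radii only grow as copies disappear, so $\bar q\ge q^0$. Also $\bar q\ge q$ and $\sum_hg(\bar q_{hi}-q_{hi})\le\sigma_i$. Hence
$$\sum_{h\text{ alive}}g(q^0_{hi})^2+\sum_{h\in S}g\,q^0_{hi}\le\min\{2,\ 3(r_i+s_i+\hat\sigma_i)\}.$$
It follows that $\Psi\le CzV\,\mathbb E_i[|D_i-1|+\mathbf 1_{i\in L}(r_i+s_i+\hat\sigma_i)]$, which completes the proof. ∎

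**Lemma 6.2.** *Under the actual law,*
$$\mathbb E\int\Psi\,dt\ge\frac{\tau\Xi}2,\qquad\mathbb E\int\sum_{i\in S\cap X}g\,\frac{zd_i+V}{n_t}\,dt\le C\Big(\frac{W(S_0\cap X)}n+gV_0\Big).$$

*Proof.* Evaluated on $S_0$ and all the original copies, $\Psi$ is at least $\Xi$. Each term involves at most three copies. The reserve, the removals before time $\tau$, and failure thus reduce its expectation by a fraction of at most $3\theta+6\tau+\gamma\le1/2$.

Let $I_i$ indicate that $i$ is alive, and interpret $I_i/n_t$ as zero when $n_t=0$. For free $i$ this ratio is a supermartingale. For $l\ne i$, the drift of $I_iI_l/n_t$ is at most $-1/2$ times its value. If $l$ is linked, this holds because the two erasures are independent. If $l$ is free, prepaid moves occur at total rate $n_t$, and each multiplies the expectation by at most $1-1/n_t$. So $\mathbb E[I_iI_l/n_t]\le e^{-t/2}/n$. Sum with weights $g^2(d_i+d_l)$ and integrate. The terms $l=i$ contribute at most $4gV_0$. ∎

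### 6.3 Adding the reserve

Initially $z=z_0=1-\theta\varphi$ and $x=1-\theta$. Put $H=(1+2e^{-z_0})V_0$. At time zero,
$$a\le A(z_0)+\theta^2(1-\varphi)^2,\qquad V\le z_0V_0+\theta\Delta.$$
Also $zA(z)+3(1-z)=1+2e^{-z}$ and $(1-\varphi)V_0\le K\Xi$. Therefore the initial values satisfy
$$aV+3\theta\varphi V_0\le H+3\sqrt\theta\,\Xi.\tag{6.7}$$

Let $\varphi_X$ be the free mass of $S_0$ within distance $3V_0/2$ of $j$.

**Lemma 6.3.** *Let $Z\ge0$ be independent of $O_{\rm res}$, with $\mathbb EZ\le H+E_+-E_-$ for some $E_\pm\ge0$. Then*
$$\mathbb E\min\{Z,d(j,O_{\rm res})\}\le\Big(1+\frac2e\Big)V_0+\theta\Delta+E_+-e^{-3}E_--cV_0\Big(Q+\frac{\varphi_X}{\zeta n}\Big).$$
*Here $Q=0$, or $Q$ is supplied by Lemma 3.1(c) for some $\rho\le3V_0/2$.*

*Proof.* Let $\varphi(r)$ and $\varphi_X(r)$ be the thin and free masses of $S_0$ within distance $r$. By Lemma 3.1, $\Pr(d(j,O_{\rm res})>r)$ is at most
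$$v(r)=e^{-\theta\varphi(r)-\varphi_X(r)/(\zeta n)}(1-Q\mathbf 1_{r\ge3V_0/2}).$$
This function is nonincreasing and lies in $[e^{-3},1]$. By concavity of its integral, the left side of the lemma is at most $\int_0^Hv+E_+-e^{-3}E_-$.

For $\varphi>0$, convexity gives $e^{-\theta\varphi(r)}\le e^{-\theta\varphi}+(1-e^{-\theta\varphi})(1-\varphi(r)/\varphi)$. Hence, and trivially when $\varphi=0$,
$$\int_0^He^{-\theta\varphi(r)}dr\le e^{-\theta\varphi}H+(1-e^{-\theta\varphi})V_0+\theta\Delta=\Big(1+\frac2e\Big)V_0+\theta\Delta.$$
The other factors of $v$ give the last saving on $[1.5V_0,1.7V_0]\subseteq[0,H]$. ∎

### 6.4 A bound for every client

**Proposition 6.4.** $\mathbb E\,d(j,O)\le(1+2/e)V_0-c\,\Xi+C\sqrt\zeta\,V_0$.

*Proof.* Take $b_*=\infty$, $N_i'=N_i^0$ and $q'=\min\{1,2q^0\}$. These satisfy the hypothesis of Lemma 6.1. For thin $i$ put $\beta_i=\max\{d_i+N_i^0,2V_0\}$. Until time $t_*$, before any withdrawal, we use
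$$\tilde f=f-\Upsilon+\gamma z(1-z)b,\qquad\Upsilon=\theta\sum_{i\in S_0\cap\mathcal T}g(b-\beta_i)_+ .$$

**The added terms.** Since $1-z\ge\theta\varphi$, the function $(1-z)b-\Upsilon$ is nonnegative and nondecreasing in $b$. Subtracting $\Upsilon$ therefore affects only the bounds for first moves of sources in $S$. It adds at most $z\Upsilon$ to the drift.

By (6.1) and (6.4),
$$\sum_{i\in S}g(z-w_i)\bar b_i\le CW(S).\tag{6.8}$$
Sources in $S$ change $z(1-z)b$ at nominal rate at most $-z^2(1-z)b+CV$. By concavity, any other move changes it in expectation by at most $(2z-1)z'b_h$ if $z\ge1/2$, and by at most $(2z-1)z'b$ otherwise. Using (6.8), its nominal drift is at most
$$-z(1-z)^2b+CW(S).$$

**The bias.** Under either law, write each rate as $1-\varepsilon$ times the nominal rate, plus a correction. Relative to the nominal rate, the correction lies in $[0,\varepsilon]$ for a fast move, in $[-\varepsilon u,0]$ for a slow move, and in $[-\varepsilon,0]$ for a solitary move. By the single-move bounds, the corrections and the remaining $\varepsilon$-fraction of the time derivative add at most
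$$C\varepsilon\Big(V+z(1-z)^2b+(1-z)b\sum_{h\in S\text{ slow}}g\,u_h+\sum_{h\notin S,\ i\in S}g^2q_{hi}b_h\Big).\tag{6.9}$$

For the third term, note that
$$u_h\le(1-z)+g|S\cap X|+\sum_{i\in S\cap L}g(1-q_{hi}).$$
If $i$ is linked and $q_{hi}<1$, then $N_i\le2(d_i+d_h)$, so $b\le b-\bar b_i+5(d_i+d_h)$. With (6.1), the third term is at most $z(1-z)^2b+\Lambda+CW(S)$.

By (6.8), the fourth term is at most $z(1-z)b+CW(S)$. This suffices up to time $\tau$, because $\varepsilon z(1-z)b\le\gamma\tilde f$.

After time $\tau$, a source with $q_{hi}>0$ for a linked $i$ satisfies
$$d_h\le d_i+(1-\gamma)\Gamma_t(i)\le2d_i+(1-\gamma)b.$$
Hence $b_h\le(b-b_h+2d_i)/\gamma$, and
$$\sum_{h\notin S}g\,q_{hi}b_h\le(z-w_i)\bar b_i+(1-z)\frac{b-\bar b_i+2d_i}\gamma .$$
For free $i$, this sum is at most $b\le13(d_i+V_0)$. The fourth term is thus at most $(\Lambda+2V)/\gamma+CW(S)$.

Since $\varepsilon=\gamma^2$, the negative terms $-\Lambda$ and $-\gamma z(1-z)^2b$ absorb their counterparts in (6.9). Under both laws, the drift of $\tilde f$ is at most
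$$-c\Psi+\mathcal E+z\Upsilon+C\gamma\big(W(S)+\tilde f\,\mathbf 1_{t\le\tau}\big).\tag{6.10}$$
Both $\mathcal E$ and $z\Upsilon$ are at most $CW(S)$, whose expected integral is at most $CV_0$. Initially $\tilde f\le CV_0$. Grönwall's inequality therefore bounds the expectation of the stopped $\tilde f$ by $CV_0$ under both laws.

**The remaining errors.** We now work under the actual law. For thin $i$, the quantity $(b-d_i-N_i^0)_+$ is at most $5N_i^0$, and it vanishes once $O_t$ meets $U_i$. By Lemma 5.3, the expected time before $t_*$ during which it is positive and $i$ is alive is at most $C\chi_i$. With (6.1) and Lemma 6.2, this gives
$$\mathbb E\int_0^{t_*}\mathcal E\,dt\le C\sqrt\zeta\,V_0.$$

Next consider $z(b-\beta_i)_+\le5\beta_iz\mathbf 1_{b>\beta_i}$. Tracked copies with $d_l>\beta_i$ contribute at most $C\Delta$ to its expected integral, because $\beta_i\le2(d_l-V_0)$ for them.

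For the other tracked copies, apply Lemma 5.3 to $U_i$. The period before its stopping time contributes at most $C\beta_i\chi_i$. The later period matters only after depletion, which has probability at most $16\chi_i$. These copies open at a rate of at least half their mass, and any such opening makes $b\le\beta_i$. So the later period also contributes at most $C\beta_i\chi_i$.

The same lemma bounds the final value of $\Upsilon$ when there is no failure. Thus
$$\mathbb E\int_0^{t_*}z\Upsilon\,dt+\mathbb E[\Upsilon_{t_*}\mathbf 1_{\text{no failure}}]\le C\theta(\Xi+\zeta V_0).$$

By (6.1), $\beta_i\le3V_0+2|d_i-V_0|+2w_i^0(d_i+V_0)$. With (6.7), the initial value of $\tilde f$ is at most $H+C\sqrt\theta\,\Xi+C\sqrt\zeta\,V_0$.

**Completion.** Without failure, Lemma 5.2 gives $d(j,O)\le b_{t_*}=\tilde f_{t_*}+\Upsilon_{t_*}$. Call this value $Z$.

On failure, assign $j$ to its tracked linked copies, and complete the unit within distance $b$ by Lemma 5.2. This costs at most $V+(1-z)b+g|S\cap X|b$. By Proposition 2.3, the conditional expectation of $d(j,O)$ is then at most $Z:=C(\tilde f_{t_*}+V_0)$. Lemma 5.1 gives $\mathbb E[Z\mathbf 1_{\rm fail}]\le C\gamma V_0$.

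Integrate (6.10) and use Lemma 6.2. For sufficiently small $\theta$,
$$\mathbb EZ\le H-c\,\Xi+C\sqrt\zeta\,V_0.$$
The variable $Z$ is independent of $O_{\rm res}$, and $O\supseteq O_{\rm res}$. Lemma 6.3 with $Q=0$ completes the proof. ∎

### 6.5 The critical clients

Proposition 6.4 gives the factor $1+2/e$ unless $\Xi<C\sqrt\zeta\,V_0$, for a suitable fixed $C$. In that case we call $j$ *critical*.

**Proposition 6.5.** *A critical point satisfies $\mathbb E\,d(j,O)\le(1+2/e+Cg)V_0$.*

*Proof.* Below, $o(1)$ tends to zero with $\zeta$ when $\theta$ is fixed, uniformly over instances. Let $\rho$ be the least radius within which $S_0$ has mass at least $1/K$. Then
$$V_0-K\Delta\le\rho\le V_0+2\Delta,$$
so $\rho=(1+o(1))V_0$.

The copies of $S_0$ with $\chi_i>\zeta^{1/4}$ have mass at most $C\zeta^{1/4}$. In particular $\varphi\ge1/2$. Let $T$ consist of the facilities of $S_0$ with $d_i\le\rho$ and $\chi_i\le\zeta^{1/4}$. It satisfies the hypothesis of Lemma 3.1(c), and we use the quantities $\beta,\delta,Y,\Pi,Q$ of that lemma.

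Take $b_*=\min\{3\rho,\beta\}=3\rho-\delta$. Every thin $i$ has $y(U_i)\ge K$, so $\beta\le\Gamma^*(j)$. Hence $b=\min\{d(j,O_t),b_*\}\le4V_0$.

**The capped cost.** Put $\ell_i=(\rho-d_i)_+$. In Lemma 6.1 take
$$N_i'=2\rho,\qquad q'_{li}=\min\{1,2(\ell_i+\ell_l)/\rho\}.$$
Its hypothesis holds because $4P(1)\ge1$. The first two terms of $\mathcal E$ total at most $9\sum_{i\in S}g\ell_i$. Their expected integral is at most
$$18\sum_{i\in S_0}g\ell_i\le18(\delta/K+\Pi).$$

We follow $f$ itself until the end. Only slow and solitary moves depart from their nominal rates, by a fraction of at most $2\varepsilon$. Such a move either has its source in $S\cap L$ or removes only linked copies. Since $b\le4V_0$, these departures add at most $C\varepsilon W(S\cap L)$ to the drift.

Withdrawal raises $f$ by at most $4W(S_0\cap L)$ and occurs with probability at most $\gamma$. Moreover, $\gamma W(S_0\cap L)\le\gamma\Xi/\zeta=\zeta\Xi$.

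By (6.7), the initial value of $f$ is at most $H+C\sqrt\theta\,\Xi-\theta\delta/2$. At the end $f=b_\infty$. Lemmas 6.1 and 6.2 therefore give
$$\mathbb E\,b_\infty\le H-c\,\Xi-\frac{\theta\delta}2+C\Big(\frac\delta K+\Pi+\frac{W(S_0\cap X)}n+gV_0\Big).\tag{6.11}$$

**Beyond the cap.** Put $Z=\min\{d(j,O_\infty),5\Gamma^*(j)\}$. By Lemma 5.2 and Proposition 2.3,
$$\mathbb E\,d(j,O)\le\mathbb E\min\{Z,d(j,O_{\rm res})\}.$$
Since $b_\infty=\min\{Z,b_*\}$, independence shows that the right side equals
$$\mathbb E\min\{b_\infty,d(j,O_{\rm res})\}+\int_{b_*}^\infty\Pr(Z>r)\Pr(d(j,O_{\rm res})>r)\,dr.$$

If $\delta>0$, the ball of radius $b_*$ has mass at least $K$. By Lemma 5.3, the interval $[b_*,3\rho]$ contributes at most $\delta(16/K+\gamma)$.

The rest of the integral is at most $e^{-\theta Y}\,\mathbb E(Z-3\rho)_+$. Choose any $i\in T$. By (6.1), $d_i+N_i^0\le3\rho+o(1)V_0$ and $Z\le CV_0$. The set $O_\infty$ misses $U_i$ with probability at most $16\zeta^{1/4}+\gamma$. Hence $\mathbb E(Z-3\rho)_+=o(1)V_0$.

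**Paying the errors.** Apply Lemma 6.3 to (6.11), and use $W(S_0\cap X)\le\frac52\varphi_XV_0+5\Delta$. The excess of $\mathbb E\,d(j,O)$ over $(1+2/e+Cg)V_0$ is at most the total loss minus the total saving in the following table. Here $c_\theta'>0$ is independent of $\zeta$.

| Loss | Saving |
|---|---|
| $(\theta+C/n)\Delta$ | $c\,\Xi$ |
| $C\delta/K$ | $c\,\theta\delta$ |
| $C\varphi_XV_0/n$ | $c\,\varphi_XV_0/(\zeta n)$ |
| $C\Pi$ | $c_\theta'\,\zeta^{-1/16}\Pi$ |
| $o(1)\,e^{-\theta Y}V_0$ | $c_\theta'(1+Y)^{-5}V_0$ |

Recall that $1/K=\theta^{3/2}$ and $1/n\le\zeta\le\theta$. For sufficiently small $\theta$, the savings cover the losses in the first two lines. With $\theta$ fixed, $e^{-\theta Y}(1+Y)^5$ is bounded in $Y$. A sufficiently small $\zeta$ then settles the last three lines. ∎

## 7 Implementation and completion

*Proof of Theorem 2.1.* Lemma 5.1 bounds the number of facilities on every outcome. Propositions 6.4 and 6.5 give the factor $1+2/e+Cg$ for every point, and $Cg\le1/(2k)$ by the choice of $g$. The construction uses only $y$ and the metric on $F$.

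It remains to bound the running time. There are polynomially many copies, reserve trials and moves. The equation for a unit radius is piecewise linear in $1/N_i$, so it can be solved exactly. Each kernel is computed afresh from the input, the current taper, the alive copies and the open set. Its entries therefore have polynomial bit length.

The taper can be held constant on time intervals of length $g$, since $P(x)$ varies by at most $g/3$ on each. Within an interval, simulate the process by thinning a Poisson clock of polynomial rate. Only the number of clock rings is needed, and it can be sampled exactly in expected polynomial time. The uniform variables in Lemma 3.1 are only compared with rationals. Every copy is erased at rate at least $1/2$, so the expected number of intervals is polynomial. ∎
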